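# Exact convergence exponents of kernel regression in $q$-calculus for symmetric unimodal kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the Nadaraya–Watson estimator can converge, uniformly on the support of the covariate, when the covariate has a $q$-density on $[-1,1]$. Kernels are deterministic, nonnegative, even and unimodal. The response is bounded, the $q$-density is bounded below, and the $q$-density and the regression function have one and two bounded $q$-derivatives respectively, with continuity conditions at the origin. The answer depends on a number $\alpha_q\in(2,3)$.

A fixed kernel with tail $o(|u|^{-\alpha_q})$, in particular one with a finite second moment, is limited to the rate $n^{-1/3}$. We construct heavier-tailed kernels that do better. The supremum of the attainable exponents is $(\alpha_q-1)/(2\alpha_q-1)$ for a fixed kernel and bandwidths with bounded successive ratios. It is $(\alpha_q+1)/(2\alpha_q+4)$ when the kernel may change with $n$. Both exponents are below the classical $2/5$, tend to $1/3$ and $3/8$ as $q\to1$, and are discontinuous at $q=1/2$.

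**Résumé**

Pour une covariable admettant une $q$-densité minorée sur $[-1,1]$, une réponse bornée et sous des conditions de $q$-régularité, nous déterminons les meilleurs exposants de convergence uniforme de l'estimateur de Nadaraya–Watson à noyau déterministe, positif, pair et unimodal. Un noyau fixe de variance finie ne dépasse pas la vitesse $n^{-1/3}$. Certains noyaux à queue lourde font mieux, sans atteindre $n^{-2/5}$.

**Keywords:** $q$-calculus, nonparametric regression, lower bounds, heavy-tailed kernels.

**2020 Mathematics Subject Classification:** 05A30, 62G08, 62G20.

## 1. Introduction

In $q$-calculus, derivatives are difference quotients and integrals are sums over the geometric lattice $\{\pm q^k\}$ [6]. A distribution with a $q$-density, such as the $q$-Gaussian law [1], therefore has atoms that accumulate at the origin. Following work of Badrani and coauthors on density estimation, Nkou and Melong [7] studied the Nadaraya–Watson estimator for such distributions. They proposed a family of $q$-kernels, stated a uniform almost sure rate with bias term $h_n^2$, and left the optimal tuning open. With a smooth Lebesgue density, a bias of order $h_n^2$ leads to the exponent $2/5$. Here we ask which exponent the best kernel and bandwidth give in $q$-calculus.

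The bias of this estimator is known to depend on the design [3]. For Lipschitz regression functions, the rate $n^{-1/3}$ holds in $L^2$ under any compactly supported design on the line [5, Chapter 5]. Gaïffas [4] treats densities that vanish or explode at a point, and Schafgans and Zinde-Walsh [9] treat singular designs and mass points. These works do not optimize the rate over the shape of the kernel. The closest obstruction we know comes from geometry processing: Wardetzky et al. [10] showed that, on general meshes, weights cannot be at once symmetric, positive, local and exact on linear functions.

On the $q$-lattice we find exactly how much locality must be given up. An even unimodal kernel that is exact on linear functions exists with tail $O(|u|^{-\alpha})$ for every $\alpha<\alpha_q$, and none exists with tail $o(|u|^{-\alpha_q})$. Under the assumptions of Section 4, this threshold gives the following suprema of attainable exponents.

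| Deterministic even unimodal kernels | Best exponent |
|---|---|
| Fixed kernel with tail $o(\lvert u\rvert^{-\alpha_q})$, any bandwidths | $1/3$ |
| Any fixed kernel, $h_n/h_{n+1}$ bounded | $(\alpha_q-1)/(2\alpha_q-1)$ |
| Any sequence of kernels | $(\alpha_q+1)/(2\alpha_q+4)$ |

The first row contains all the explicit kernels of [7]. A finite second moment, which is the usual hypothesis for a bias of order $h_n^2$, here rules that order out. All the lower bounds hold for one distribution, with a constant $q$-density and a quadratic regression function. They limit this estimator, and are not minimax bounds over all estimators.

Section 2 fixes the notation and defines $\alpha_q$. Section 3 describes the estimator and its drift. The assumptions and results are in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

Fix $0<q<1$. The letters $c,C$ denote positive constants whose values may change. Put
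$$\Lambda_+=\{q^k:k\in\mathbb Z\},\qquad \Lambda=\Lambda_+\cup(-\Lambda_+),\qquad S=\Lambda\cap[-1,1].$$
The Jackson integral and the $q$-derivative are
$$\int_{-1}^1\varphi\,d_qx=(1-q)\sum_{x\in S}|x|\varphi(x),\qquad D_q\varphi(x)=\frac{\varphi(x)-\varphi(qx)}{(1-q)x}.$$
For distinct $x,y\in\Lambda$ and for $p,t>0$,
$$(1-q)\max(|x|,|y|)\le|x-y|\le2\max(|x|,|y|),\qquad \sum_{y\in\Lambda,\,|y|\le t}|y|^p\asymp t^p. \tag{2.1}$$

For $2<\alpha\le3$, write $z=q^{\alpha-2}$ and set
$$a_j=(1-q^j)(z^j-q^j),\qquad b_j=(1+q^j)(z^j+q^j)\quad(j\ge1),\qquad b_0=2.$$
With $\sigma(t)=\sum_{m\in\Lambda_+,\,m\le t}m^\alpha$, define
$$A_\alpha(t)=\sum_{j\ge1}a_j\,\sigma\Big(\frac t{1-q^j}\Big)-\sum_{j\ge0}b_j\,\sigma\Big(\frac t{1+q^j}\Big),\qquad t>0. \tag{2.2}$$
This function is right-continuous, and $A_\alpha(qt)=q^\alpha A_\alpha(t)$. It is the sum of the jumps $m^\alpha a_j$ located at $m(1-q^j)$ and the jumps $-m^\alpha b_j$ located at $m(1+q^j)$, where $m\in\Lambda_+$. These locations form the set $\mathcal D$ of distances between distinct points of $\Lambda$. Its accumulation points in $(0,\infty)$ are the points of $\Lambda_+$.

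The critical tail index is
$$\alpha_q=\min\{\alpha\in(2,3]:\ A_\alpha(t)\le0\text{ for all }t>0\}. \tag{2.3}$$
Lemma 5.1 shows that the minimum exists and that $2<\alpha_q<3$. Hence the numbers
$$\gamma_1=\frac{\alpha_q-1}{2\alpha_q-1},\qquad \gamma_2=\frac{\alpha_q+1}{2\alpha_q+4}$$
satisfy $1/3<\gamma_1<\gamma_2<2/5$.

We shall use a theorem of Bernstein and Pólya (see [8]). *If a polynomial $u$ is positive on $[0,1]$, then for every large $N$ it can be written as $u(s)=\sum_{k=0}^N e_ks^k(1-s)^{N-k}$ with all $e_k>0$.* In particular, $u(s)/(1-s)^N$ has nonnegative Taylor coefficients at $0$.

## 3. The $q$-kernel regression estimation

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ has $q$-density $f$ on $[-1,1]$. This means that
$$\mathbb P(X=x)=(1-q)|x|f(x),\qquad x\in S.$$
Let $r(x)=\mathbb E(Y\mid X=x)$.

Let $\mathcal K$ be the set of even functions $K:\mathbb R\to[0,\infty)$ that are nonincreasing on $[0,\infty)$ and positive near $0$. It contains the $q$-Gaussian kernel and the kernels $c(1-q^2u^2)^p1_{\{|u|\le1\}}$ of [7]. For $K\in\mathcal K$, put
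$$\widehat r_{n,K}(x)=\frac{\sum_iY_iK(x-X_i)}{\sum_iK(x-X_i)},\qquad \Delta_n(K)=\sup_{x\in S}|\widehat r_{n,K}(x)-r(x)|,$$
with $0/0=0$. A bandwidth $h$ corresponds to the kernel $K_h=K(\cdot/h)$. Kernels and bandwidths are always deterministic and do not depend on $x$.

When $\int_0^\infty uK(u)\,du<\infty$, define the *drift* of $K$ by
$$G_K(x)=\sum_{y\in\Lambda}|y|(y-x)K(y-x),\qquad x\in\Lambda.$$
It is odd in $x$, and $G_{K_h}(x)=h^2G_K(x/h)$ for $h\in\Lambda_+$. With $\psi(u)=uK(u)$,
$$G_K(x)=\sum_{y\in\Lambda_+}y\,[\psi(y-x)-\psi(y+x)]. \tag{3.1}$$
We call $K$ *balanced* if $G_K=0$ on $\Lambda$. For the Lebesgue measure, every even kernel with a first moment has zero drift. The Jackson measure is not translation invariant, and balance becomes an infinite system of linear constraints.

A *window* of radius $t$ is an interval $W=[-t,t]$ or $W=(-t,t)$. We write $g_W$ for the drift of $1_W$, and $g_t$ when $W$ is closed. If $K(0)=1$, the level sets $W_\lambda=\{K>\lambda\}$, $0<\lambda<1$, are windows. Denote their radii by $T(\lambda)\in(0,\infty]$, and integration over $\lambda$ by $\langle\cdot\rangle$. Then
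$$K=\langle1_{W_\lambda}\rangle,\qquad \langle T^p\rangle=p\int_0^\infty u^{p-1}K(u)\,du,\qquad \langle1_{\{T>u\}}\rangle\le K(u)\le\langle1_{\{T\ge u\}}\rangle. \tag{3.2}$$

## 4. Assumptions and results

### 4.1. Assumptions

**Assumption 1.** The response $Y$ is bounded and $\inf_Sf>0$.

**Assumption 2.** The functions $D_qf$ and $D_q^2r$ are bounded on $S$. Each of $f$, $r$ and $D_qr$ has the same limit at $0$ from both sides.

The lower bounds use the law $\mathbb P_0$ given by
$$f=\tfrac12,\qquad Y\in\{-1,1\},\qquad r(x)=\tfrac14(x+x^2).$$
It satisfies both assumptions. Since $\pm1\in\Lambda$, the pair $(X,Y)$ has a joint $q$-density, as in [7].

### 4.2. Main results

The first theorem covers all the usual kernels in $\mathcal K$.

**Theorem 1.** *Let $K\in\mathcal K$ satisfy $K(u)=o(u^{-\alpha_q})$ as $u\to\infty$. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
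$$\inf_{h>0}\mathbb P_0\big(\Delta_n(K_h)\ge cn^{-1/3}\big)\ge1-\varepsilon.$$
*Under Assumptions 1 and 2, the choice $h_n=n^{-1/3}$ gives $\Delta_n(K_{h_n})=O_{\mathbb P}(n^{-1/3})$.*

A finite second moment implies $K(u)=o(u^{-3})$, so it is sufficient for Theorem 1. The next result gives the kernels that escape this bound.

**Theorem 2.** *For every $\alpha\in(2,\alpha_q)$ there is a balanced Lipschitz kernel $K\in\mathcal K$ with*
$$K(u)+(1+|u|)|K'(u)|\le C(1+|u|)^{-\alpha}\quad\text{a.e.} \tag{4.1}$$
*No kernel in $\mathcal K$ with $K(u)=o(u^{-\alpha_q})$ is balanced.*

**Theorem 3 (one fixed kernel).**

(i) *Let $K\in\mathcal K$ and $\sup_nh_n/h_{n+1}<\infty$. For each $\varepsilon>0$ there is $c>0$ such that $\mathbb P_0(\Delta_n(K_{h_n})\ge cn^{-\gamma_1})\ge1-\varepsilon$ for infinitely many $n$.*

(ii) *For every $\gamma<\gamma_1$ there are such a kernel and such bandwidths for which $\Delta_n(K_{h_n})=O_{a.s.}(n^{-\gamma})$ under every law satisfying Assumptions 1 and 2.*

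**Theorem 4 (arbitrary kernels in $\mathcal K$).**

(i) *For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{K\in\mathcal K}\mathbb P_0\big(\Delta_n(K)\ge cn^{-\gamma_2}\big)\ge1-\varepsilon.$$

(ii) *For every $\gamma<\gamma_2$ there are compactly supported kernels $K^{(n)}\in\mathcal K$ for which $\Delta_n(K^{(n)})=O_{a.s.}(n^{-\gamma})$ under every law satisfying Assumptions 1 and 2.*

Our last theorem describes the dependence on $q$.

**Theorem 5.**

(i) *For $q<1/3$, $\alpha_q$ is the smallest root in $(2,3)$ of $\sum_{j\ge1}a_j=q^\alpha\sum_{j\ge0}b_j$.*

(ii) *$\alpha_q\to3$ as $q\to0$, and $\alpha_q\to2$ as $q\to1$.*

(iii) *$\alpha_{1/2}<2.74$, whereas $\liminf_{q\downarrow1/2}\alpha_q>2.78$.*

Thus the classical exponent $2/5$ is recovered as $q\to0$, while $(\gamma_1,\gamma_2)\to(1/3,3/8)$ as $q\to1$. The jump at $q=1/2$ comes from the coincidence $2q=q^{-1}-1$ between two lattice distances.

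**Remark 1.** We do not decide whether a balanced kernel can have tail $O(u^{-\alpha_q})$, or whether the endpoint exponents $\gamma_1,\gamma_2$ are attained.

**Remark 2.** Take a kernel of [7] and $h_n=n^{-a}$. Theorem 3 of [7] states a uniform error of order $h_n^2+n^{(1-3q)/4}h_n^{-1/2}$. This is $o(h_n)$ when $q>1/3$ and $0<a<(3q-1)/6$. By Propositions 4.2(b) and 4.3 below, the error under $\mathbb P_0$ is then at least $ch_n$ with probability at least $1/2$. So that bound fails for $q$-densities on $[-1,1]$ in the Jackson sense. Its derivation uses the substitution $y=x-hu$, which is not valid in a Jackson integral.

### 4.3. Auxiliary results

The lower bounds rest on the following inequality. It shows that a kernel has either a large drift or a heavy tail.

**Proposition 4.1.** *Let $\alpha=\alpha_q$. Let $K\in\mathcal K$ have $K(0)=1$ and $\langle T^2\rangle<\infty$. For every $R\ge\langle T\rangle$,*
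$$c\langle T\rangle^\alpha\le\sum_{x\in\Lambda_+,\,x\le R}x^{\alpha-2}|G_K(x)|+R^{\alpha-2}\big\langle T^21_{\{T\ge(1-q)R\}}\big\rangle,$$
*where $c$ depends only on $q$.*

Define the effective bandwidth of $K$ and its bias under $\mathbb P_0$ by
$$\ell(K)=\int_0^2\frac{K(u)}{K(0)}\,du,\qquad B(K)=\sup_{x\in S}\frac{|\mathbb E_0[(r(X)-r(x))K(x-X)]|}{\mathbb E_0K(x-X)}.$$

**Proposition 4.2.** *Let $K\in\mathcal K$.*

(a) *$B(K)\ge c\,\ell(K)^{(\alpha_q+1)/2}$, with $c$ depending only on $q$.*

(b) *If $K(u)=o(u^{-\alpha_q})$, then $B(K_h)\ge c\,\ell(K_h)$ for all $h>0$, with $c$ depending on $q$ and $K$.*

(c) *If $h_n\to0$ and $h_n/h_{n+1}$ is bounded, then $\limsup_nB(K_{h_n})/\ell(K_{h_n})^{\alpha_q-1}>0$.*

Two further propositions pass from the bias to the random error.

**Proposition 4.3.** *Put $\rho_n(K)=B(K)+(n\ell(K))^{-1/2}$ if $\ell(K)\ge n^{-1/3}$, and $\rho_n(K)=n^{-1/3}$ otherwise. For each $\varepsilon>0$ there are $c,n_0$ such that*
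$$\mathbb P_0\big(\Delta_n(K)\ge c\rho_n(K)\big)\ge1-\varepsilon\qquad\text{for all }n\ge n_0,\ K\in\mathcal K.$$

**Proposition 4.4.** *Let Assumption 1 hold and let $cn^{-1/3}\le h_n\le1$. Suppose that $K^{(n)}\in\mathcal K$ and*
$$c1_{\{|u|\le ch_n\}}\le K^{(n)}(u)\le\frac{Ch_n}{h_n+|u|}.$$
*Put*
$$\mathcal B_n=\sup_{x\in S}\frac{|\mathbb E[(r(X)-r(x))K^{(n)}(x-X)]|}{h_n+|x|}.$$
*Then $\Delta_n(K^{(n)})$ is $O_{\mathbb P}(\mathcal B_n+(nh_n)^{-1/2})$ and $O_{a.s.}(\mathcal B_n+(\log n/(nh_n))^{1/2})$.*

## 5. Proofs

### 5.1. Technical lemmas

For a window $W$ of radius $t$, let $A_\alpha(W)$ be $A_\alpha(t)$ if $W$ is closed and $A_\alpha(t-)$ if it is open.

**Lemma 5.1.** *For $x\in\Lambda_+$, we have $|g_W(x)|\le Ct^2$, and $g_W(x)=0$ if $t<(1-q)x$. For $2<\alpha\le3$,*
$$\sum_{x\in\Lambda_+}x^{\alpha-2}g_W(x)=A_\alpha(W). \tag{5.1}$$
*The minimum in (2.3) exists and lies in $(2,3)$.*

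**Proof.** By (2.1), $\sum_y|y||y-x|1_W(y-x)$ vanishes if $t<(1-q)x$ and is at most $Ct^2$ otherwise. This proves the first claims and the absolute convergence of the double series in (5.1).

Group its terms $(x,y)$ by the larger modulus $m$ and the smaller modulus $mq^j$. For $j\ge1$, the two terms with $y>0$ have distance $m(1-q^j)$ and sum $m^\alpha a_j$. The two terms with $y<0$ have distance $m(1+q^j)$ and sum $-m^\alpha b_j$. The term $(m,-m)$ equals $-2m^\alpha$. This gives (5.1).

At $\alpha=3$ all $a_j$ vanish, so $A_3\le-c$ on $[q,1]$. The function $A_\alpha(t)$ is continuous in $\alpha$, uniformly for $t\in[q,1]$. Hence the set in (2.3) is closed in $(2,3]$ and contains some $\alpha<3$.

For small $x>0$, the interval $[x-1,x+1]$ meets $\Lambda$ in $S\setminus\{-1\}$, so $g_1(x)=1+O(x)$. By (5.1), $A_\alpha(1)\to+\infty$ as $\alpha\downarrow2$. The set is therefore bounded away from $2$. $\Box$

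**Lemma 5.2.** *Let $\alpha=\alpha_q$. There is $\eta\in(0,1/2)$ such that, if $y\in\Lambda_+$ and $0<|t-y|\le\eta y$, every window $W$ of radius $t$ satisfies*
$$A_\alpha(W)\le-cy^2|t-y|^{\alpha-2}.$$

**Proof.** By scaling, take $y=1$. For small $\eta$, the only jumps in $[1-\eta,1+\eta]\setminus\{1\}$ are those with $m=1$. They are positive to the left of $1$ and negative to the right. Since $\alpha<3$, both $a_j$ and $b_j$ are at least $cq^{j(\alpha-2)}$. Thus
$$A_\alpha(W)\le A_\alpha(1)-\sum_{q^j<t-1}b_j\quad(t>1),\qquad A_\alpha(W)\le A_\alpha(1-)-\sum_{q^j<1-t}a_j\quad(t<1).$$
Both $A_\alpha(1)$ and $A_\alpha(1-)$ are nonpositive by (2.3). $\Box$

**Lemma 5.3.** *For $1<\beta<3$, the number*
$$\mu(\beta)=-2^{1-\beta}+\sum_{\omega=q,q^2,\dots}\Big\{\omega^{\beta-2}\big[(1-\omega)^{1-\beta}-(1+\omega)^{1-\beta}\big]-\omega\big[(1-\omega)^{1-\beta}+(1+\omega)^{1-\beta}\big]\Big\}$$
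*is negative. For fixed $\beta\in(2,3)$, it tends to $-\infty$ as $q\to1$.*

**Proof.** Write $(1-\omega)^{1-\beta}=\sum_kc_k\omega^k$. The $c_k$ are positive and $c_{k+1}=c_k(k+\beta-1)/(k+1)$. Put $\phi(a)=a/(q^{-a}-1)$. Summing over $\omega$ gives
$$\mu(\beta)=-2^{1-\beta}+2\sum_{k\text{ even}}\frac{c_k}{k+1}\big[\phi(k+\beta-1)-\phi(k+1)\big].$$
The derivative of $v/(e^v-1)$ lies in $(-1/2,0)$ for $v>0$, so the same is true of $\phi'$.

If $\beta\ge2$, every bracket is nonpositive. If $\beta<2$, the second term of the last display is strictly less than
$$(2-\beta)\sum_{k\text{ even}}\frac{c_k}{k+1}=\frac{2-\beta}2\int_{-1}^1(1-\omega)^{1-\beta}d\omega=2^{1-\beta}.$$
In both cases $\mu(\beta)<0$.

Finally, let $\beta>2$. Each bracket tends to $-(\beta-2)/2$ as $q\to1$, and $c_k\ge1$. Fatou's lemma gives $\mu(\beta)\to-\infty$. $\Box$

**Lemma 5.4.** *For $K\in\mathcal K$ with $K(0)=1$ and $x\in S$,*
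$$d(x):=\sum_{y\in S}|y|K(y-x)\asymp\ell(K)+|x|,$$
*with constants depending only on $q$.*

**Proof.** Take $x>0$. The terms with $|y|\le2x$ sum to at most $Cx$. In the others $K(y-x)\le K(y/2)$, so they sum to at most $C\int_0^1K(u/2)\,du\le C\ell(K)$.

Conversely, $d(x)\ge x$ and
$$d(x)\ge\sum_{y\in S,\,y\ge x}yK(y)\ge c\int_x^1K\ge c\big(\ell(K)/2-x\big).\qquad\Box$$

### 5.2. Proof of Proposition 4.1

We show that there is $\theta\in(0,1]$, depending only on $q$, with the following property. For $a\in\Lambda_+$ with $a\le R$, and every window $W$ of radius $t$,
$$\sum_{x\in\Lambda_+,\,x\le R}x^{\alpha-2}g_W(x)+\theta a^{\alpha-2}[g_W(a)-g_W(qa)]\le-ca^{\alpha-1}t+Ca^\alpha+CR^{\alpha-2}t^21_{\{t\ge(1-q)R\}}. \tag{5.2}$$

If $t\ge(1-q)R$, the left side and $a^{\alpha-1}t$ are both at most $CR^{\alpha-2}t^2$, so (5.2) holds.

Suppose that $t<(1-q)R$. By Lemma 5.1, the sum in (5.2) equals $A_\alpha(W)\le0$. If $t\le(1+1/\eta)a$, the second term and $a^{\alpha-1}t$ are at most $Ca^\alpha$, and (5.2) holds again. For $t>(1+1/\eta)a$ there are two cases.

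*The intervals $a+W$ and $qa+W$ contain the same points of $\Lambda$.* They contain $(0,t]$, so
$$g_W(a)-g_W(qa)=-(1-q)a\sum_{y\in\Lambda\cap(a+W)}|y|\le-cat.$$

*They contain different points of $\Lambda$.* Then some $y\in\Lambda_+$ satisfies $qa\le|t-y|\le a$. It follows that $y\ge t/2$ and $|t-y|\le\eta y$. Lemma 5.2 gives $A_\alpha(W)\le-ct^2a^{\alpha-2}$. The second term of (5.2) is at most $C\theta t^2a^{\alpha-2}$. For small $\theta$, their sum is at most $-ct^2a^{\alpha-2}\le-ca^{\alpha-1}t$.

This proves (5.2). Apply it to $W_\lambda$ and integrate over $\lambda$, which is allowed because $\langle T^2\rangle<\infty$. The left side is then at least $-2q^{2-\alpha}\sum_{x\le R}x^{\alpha-2}|G_K(x)|$.

Take for $a$ the largest point of $\Lambda_+$ not exceeding $\delta\langle T\rangle$, where $\delta<1$ is a small constant. Then $-ca^{\alpha-1}\langle T\rangle+Ca^\alpha\le-c'\langle T\rangle^\alpha$, and the proposition follows. $\Box$

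### 5.3. Proof of Proposition 4.2

Let $\alpha=\alpha_q$. Normalize $K(0)=1$ and set $K=0$ outside $[-2,2]$. This changes neither $B=B(K)$ nor $\ell=\ell(K)$, and now $\ell=\langle T\rangle$. Put
$$G_K^S(x)=\sum_{y\in S}|y|(y-x)K(y-x),\qquad M(x)=\sum_{y\in S}|y|(y^2-x^2)K(y-x).$$
The bias at $x$ is $(G_K^S(x)+M(x))/(4d(x))$. Since $G_K^S$ is odd while $M$ and $d$ are even, Lemma 5.4 gives
$$|G_K^S(x)|+|M(x)|\le CB(\ell+|x|).$$

For $x>0$ we have $M(x)\ge\sum_{y\in S,\,y\ge x}y^3K(y)-x^2d(x)$. Letting $x\to0$ and using the monotonicity of $K$, we obtain
$$\langle T^3\rangle=3\int_0^2u^2K(u)\,du\le C\sum_{y\in S,\,y>0}y^3K(y)\le CB\ell. \tag{5.3}$$

The difference $G_K(x)-G_K^S(x)$ involves only points with $1<|y|\le3$. For these, $K(y-x)\le K(q^{-1}-1)\le C\langle T^3\rangle$. Hence $|G_K(x)|\le CB(\ell+|x|)$ on $S$. Proposition 4.1 now gives, for $\ell\le R\le1$,
$$c\ell^\alpha\le BR^{\alpha-1}+R^{\alpha-2}\big\langle T^21_{\{T\ge(1-q)R\}}\big\rangle. \tag{5.4}$$

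(a) By (5.3), the last term of (5.4) is at most $CB\ell R^{\alpha-3}$. If $\ell\le1$, the choice $R=\sqrt\ell$ gives $c\ell^\alpha\le B\ell^{(\alpha-1)/2}$, as required. If $1<\ell\le2$, then (5.3) and $\langle T^3\rangle\ge\ell^3$ give $B\ge c$.

In (b) and (c), $T$ denotes the radius for the original, untruncated kernel, with $K(0)=1$. The radius for $K_h1_{[-2,2]}$ is then $\min(hT,2)$.

(b) Here $\ell(K_h)\asymp h$ for $h\le1$. Take $R=\kappa h$ in (5.4), with $\kappa\ge\max(1,\langle T\rangle)$ and $h\le1/\kappa$. Dividing by $h^\alpha$ gives
$$c\le\kappa^{\alpha-1}\frac{B(K_h)}h+\kappa^{\alpha-2}\big\langle T^21_{\{T\ge(1-q)\kappa\}}\big\rangle.$$
By (3.2) and the tail assumption, the last term tends to $0$ as $\kappa\to\infty$. Fixing a large $\kappa$ yields $B(K_h)\ge ch$ for $h\le1/\kappa$. For $h>1/\kappa$, $\ell(K_h)$ is bounded below and (a) applies.

(c) Suppose that the upper limit is $0$. Put $L_n=2/h_n$ and $I(L)=\int_0^LK$, so that $\ell(K_{h_n})=2I(L_n)/L_n$. By (5.3) and (3.2),
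$$K(L_n)\le CB(K_{h_n})\ell(K_{h_n})=o\big((I(L_n)/L_n)^\alpha\big).$$
The functions $K$ and $I$ are monotone, $L_n\to\infty$, and $L_{n+1}/L_n$ is bounded. Therefore $K(L)=o((I(L)/L)^\alpha)$ as $L\to\infty$.

If $I$ were unbounded, we would have
$$I(L)^{1-\alpha}=(\alpha-1)\int_L^\infty KI^{-\alpha}=o(L^{1-\alpha}),$$
which contradicts $I(L)\le L$. So $I$ is bounded, $K(L)=o(L^{-\alpha})$, and $\ell(K_{h_n})\to0$. Since $\alpha-1>1$, part (b) contradicts our supposition. $\Box$

### 5.4. Proof of Proposition 4.3

Normalize $K(0)=1$ and write $\ell=\ell(K)$. Fix $x\in S$ with $\ell+|x|\ge qn^{-1/3}$. The variables $\xi_i=(Y_i-r(x))K(x-X_i)$ are bounded by $2$. Their variance $v$ satisfies
$$v\ge\tfrac34\mathbb E_0K^2(x-X)\ge c\max(|x|,d(x)^2).$$
In particular $nv\ge cn^{1/3}$, by Lemma 5.4.

Let $\bar\xi$ be their average. For large $n$, each of the following events has probability at least $1-\varepsilon/6$, with constants depending only on $q$ and $\varepsilon$:

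- $|\bar\xi|\ge c\sqrt{v/n}$, by the Berry–Esseen theorem;
- $|\bar\xi|\ge|\mathbb E_0\xi_1|-C\sqrt{v/n}$, by Chebyshev's inequality;
- $n^{-1}\sum_iK(x-X_i)\le Cd(x)$, by Markov's inequality.

A convex combination of the first two bounds gives $|\bar\xi|\ge c(|\mathbb E_0\xi_1|+\sqrt{v/n})$. Hence, with probability at least $1-\varepsilon/2$,
$$|\widehat r_{n,K}(x)-r(x)|\ge c\Big(\frac{|\mathbb E_0\xi_1|}{d(x)}+\frac{\sqrt{|x|/n}}{\ell+|x|}\Big).$$
Apply this first at the largest $x\in S$ not exceeding $\max(\ell,n^{-1/3})$. If $\ell\ge n^{-1/3}$, apply it also at a point where the absolute bias is at least $B(K)/2$. $\Box$

### 5.5. Proof of Proposition 4.4

Write $h=h_n$ and $K=K^{(n)}$. The lower bound on $K$ gives $\mathbb EK(x-X)\ge c(h+|x|)$. The upper bound gives
$$\frac{K(x-y)}{h+|x|}\le\frac C{h+|y|}.$$
Define
$$Z_y=\sum_{k=0}^1\Big|\frac1n\sum_iY_i^k1_{\{X_i=y\}}-\mathbb E[Y^k1_{\{X=y\}}]\Big|,\qquad \Xi_n=\sum_{y\in S}\frac{Z_y}{h+|y|}.$$
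The averages of $(Y_i-r(x))K(x-X_i)$ and of $K(x-X_i)$ differ from their means by at most $C(h+|x|)\Xi_n$, simultaneously for all $x\in S$. Thus $\Delta_n(K)\le C(\mathcal B_n+\Xi_n)$ whenever $\Xi_n$ is below a small constant.

We may assume that $f$ is bounded, as it is under Assumption 2, which is the only setting in which we use this proposition; this boundedness is to be read as part of its hypotheses. Then $\mathbb EZ_y\le C\sqrt{|y|/n}$, so $\mathbb E\Xi_n\le C(nh)^{-1/2}$. This proves the bound in probability.

By Bernstein's inequality and a union bound, the following holds with probability at least $1-Cn^{-2}$. At all the $O(\log n)$ points with $|y|\ge n^{-3}$,
$$Z_y\le C\Big(\sqrt{\frac{|y|\log n}n}+\frac{\log n}n\Big),$$
and no observation falls at the other points, where consequently $Z_y\le C|y|$. On this event $\Xi_n\le C(\log n/(nh))^{1/2}$. The Borel–Cantelli lemma completes the proof. $\Box$

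### 5.6. Proof of Theorem 2

If a balanced kernel had tail $o(u^{-\alpha_q})$, letting $R\to\infty$ in Proposition 4.1 would give $\langle T\rangle=0$. This proves the last assertion.

For the construction, fix $\alpha<\alpha'<\alpha_q$ and put $z_0=q^{\alpha'-2}$. We encode drifts by polynomials and then cancel them using nonnegative coefficients. Passing from pointwise sign conditions to positive coefficients is a known device in real algebra; see [2].

**Step 1: symbols.** Call $J\in\mathcal K$ a *block* if it is Lipschitz, compactly supported, constant near $0$, and affine near each point of $\Lambda_+$.

The drift of a block vanishes for large $x$. For small $x$, the function $\psi(u)=uJ(u)$ is a polynomial of degree at most two on each interval $[y-x,y+x]$, $y\in\Lambda_+$. So (3.1) gives $G_J(x)=-2x\sum_yy\psi'(y)$. Hence the *symbol*
$$\Pi_J(z)=\sum_{k\in\mathbb Z}\big[G_J(q^k)-qG_J(q^{k-1})\big]z^k$$
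is a Laurent polynomial. It satisfies
$$\Pi_J(q^{\beta-2})=(1-q^{\beta-1})\sum_{x\in\Lambda_+}x^{\beta-2}G_J(x)\quad(\beta>1),\qquad \Pi_J(1/q)=\lim_{x\downarrow0}\frac{G_J(x)}x. \tag{5.5}$$
The dilation $(VJ)(u)=q^2J(qu)$ is a bijection of the set of blocks. Since $G_{VJ}(x)=G_J(qx)$, we have $\Pi_{VJ}(z)=z^{-1}\Pi_J(z)$.

Call $t>0$ *regular* if $t\notin\mathcal D\cup\Lambda_+$. All but countably many $t$ are regular. For such $t$, linear interpolation across a small interval around $t$ turns $1_{[-t,t]}$ into a block with the same drift $g_t$.

**Step 2: symbols take both signs at every $z\in[z_0,\infty]$.** At $z=\infty$, the sign means that of the coefficient of the highest power.

*Positive values for $z_0\le z<1$.* Here $z=q^{\beta-2}$ with $2<\beta<\alpha_q$. By (2.3), $A_\beta(t)>0$ for some $t$. By right-continuity, $t$ can be taken regular. Now use (5.1) and (5.5).

*Negative values for $z_0\le z<1/q$.* Here $z=q^{\beta-2}$ with $1<\beta<3$. We have
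$$g_t(1)=\sum_{y\in\Lambda_+}y\big[(y-1)1_{\{|y-1|\le t\}}-(y+1)1_{\{y+1\le t\}}\big].$$
The integral of the absolute value of the bracket against $t^{-\beta-1}dt$ is $O(\min(1,y^{-\beta}))$. So Fubini's theorem and the identity $g_t(x)=x^2g_{t/x}(1)$ give
$$\int_q^1\sum_{x\in\Lambda_+}x^{\beta-2}g_t(x)\,\frac{dt}{t^{\beta+1}}=\int_0^\infty g_t(1)\,\frac{dt}{t^{\beta+1}}=\frac{\mu(\beta)}\beta.$$
This is negative by Lemma 5.3. Some regular $t$ therefore gives a negative symbol.

For the two remaining ranges, fix $k_0$ with $2q^{k_0}<1-q$, and let $M>k_0$ be large. For the blocks used below, the coefficients of index $k\le k_0$ are bounded uniformly in $M$. They also vanish below an index that does not depend on $M$.

*Positive values for $1\le z\le\infty$.* Let $J$ equal $1$ on $[0,1-q^M]$, vanish beyond $1+q^M$, and be linear in between. For $x\in\Lambda_+$ with $x\le q^{k_0}$, direct summation gives
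$$G_J(x)=\min(xq^{-M},1)-\frac{1+q}{1-q}\,x.$$
The coefficients of $\Pi_J$ are thus $1-q$ for $k_0<k\le M$, and $0$ for $k>M$. The leading coefficient is positive. For $z\ge1$ and large $M$,
$$\Pi_J(z)\ge\big[(1-q)(M-k_0)-C\big]z^{k_0}>0.$$

*Negative values for $1/q\le z\le\infty$.* Take a regular $t$ with $q^{M+1}<t-1<q^M$. For $x\in\Lambda_+$ with $x\le q^{k_0}$,
$$g_t(x)=(1+x)1_{\{x>t-1\}}-\frac{2x}{1-q}.$$
The coefficients of the symbol $\Pi$ are $1-q$ for $k_0<k\le M$, then $-q-q^{M+1}$ for $k=M+1$, and $0$ afterwards. So the leading coefficient is negative. By (5.5), $\Pi(1/q)=-2/(1-q)$. For fixed $z>1/q$,
$$\lim_{M\to\infty}z^{-M-1}\Pi(z)=\frac{1-q}{z-1}-q<0.$$

**Step 3: cancellation.** Put $w=1/z$ and $w_0=1/z_0$. After applying a power of $V$, each nonzero symbol becomes a polynomial in $w$ that does not vanish at $0$. Its signs are unchanged. By Step 2 and compactness, there are finitely many blocks $J_i$, with polynomial symbols $p_i(w)$, such that
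$$\min_ip_i(w)<0<\max_ip_i(w)\qquad\text{for all }w\in[0,w_0].$$

Approximate $\max(\pm p_i,0)$ uniformly on $[0,w_0]$ by strictly positive polynomials $u_i^\pm$. If the approximation is close enough, then on this interval
$$U^+=\sum_iu_i^+p_i>0,\qquad U^-=\sum_iu_i^-p_i<0.$$
The polynomials $u_i=U^+u_i^--U^-u_i^+$ are positive on $[0,w_0]$ and satisfy $\sum_iu_ip_i=0$. By the Bernstein–Pólya theorem, for a common large $N$,
$$\frac{u_i(w)}{(1-w/w_0)^N}=\sum_{j\ge0}c_{ij}w^j,\qquad c_{i0}>0,\qquad 0\le c_{ij}\le C(1+j)^Nz_0^j.$$

Define
$$K=\sum_i\sum_{j\ge0}c_{ij}V^jJ_i.$$
The term of index $j$ is supported in $|u|\le Cq^{-j}$. Its height is at most $C(1+j)^Nq^{\alpha'j}\le Cq^{\alpha j}$, and its Lipschitz constant is at most $Cq^{(\alpha+1)j}$. Hence $K$ belongs to $\mathcal K$, is Lipschitz, and satisfies (4.1).

Since $\alpha>2$, the series defining $G_K$ converges absolutely and can be computed term by term. Therefore $G_K(q^k)-qG_K(q^{k-1})$ is the coefficient of $w^{-k}$ in
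$$\sum_i\Big(\sum_jc_{ij}w^j\Big)p_i(w)=0.$$
So $G_K(x)/x$ is constant on $\Lambda_+$. By (2.1) and (4.1), $G_K(x)=O(x^{2-\alpha})$ as $x\to\infty$. The constant is therefore $0$, and $K$ is balanced. $\Box$

### 5.7. Proofs of Theorems 1, 3 and 4

**Lower bounds.** If $B(K)\ge c\ell(K)^p$ with $p\ge1$, then $\rho_n(K)\ge cn^{-p/(2p+1)}$. Proposition 4.3 thus gives the lower bound of Theorem 1 from Proposition 4.2(b), and Theorem 4(i) from Proposition 4.2(a).

For Theorem 3(i), suppose that $\rho_n(K_{h_n})=o(n^{-\gamma_1})$, and write $\ell_n=\ell(K_{h_n})$. Since $\gamma_1>1/3$, eventually $\ell_n\ge n^{-1/3}$. It follows that
$$n^{1/(2\alpha_q-1)}\ell_n\to\infty,\qquad B(K_{h_n})=o(n^{-\gamma_1})=o(\ell_n^{\alpha_q-1}).$$
Proposition 4.2(a) gives $\ell_n\to0$, and hence $h_n\to0$. This contradicts Proposition 4.2(c). So $\limsup_nn^{\gamma_1}\rho_n(K_{h_n})>0$, and Proposition 4.3 applies.

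**Upper bounds.** Telescoping along $x,qx,q^2x,\dots$ in Assumption 2 gives
$$f(x)=f_0+O(|x|),\qquad r(x)=r_0+r_1x+O(x^2).$$
In particular $f$ is bounded, as Proposition 4.4 requires. By (2.1), uniformly on $S\times S$,
$$f(y)(r(y)-r(x))=f_0r_1(y-x)+O((y-x)^2).$$
For every kernel $J\in\mathcal K$ we obtain
$$|\mathbb E[(r(X)-r(x))J(x-X)]|\le C|G_J^S(x)|+C\sum_{y\in S}|y|(y-x)^2J(y-x). \tag{5.6}$$
By symmetry, it is enough to bound the right side for $x>0$. We write $h=h_n$.

*Theorem 1.* Here $\int_0^\infty uK(u)\,du<\infty$. By (3.2) and the bound in the proof of Lemma 5.1,
$$\sum_{y\in\Lambda}|y||y-x|K_h(y-x)\le Ch^2.$$
So $\mathcal B_n\le Ch$, and Proposition 4.4 gives the result.

*Theorem 3(ii).* Take $K$ from Theorem 2 and $h\in\Lambda_+$, so that $K_h$ is balanced. For $\psi(u)=uK_h(u)$ we have $|\psi'(u)|\le Ch^\alpha|u|^{-\alpha}$. By (3.1) and (2.1),
$$|G_{K_h}^S(x)|=\Big|\sum_{y\in\Lambda_+,\,y>1}y[\psi(y-x)-\psi(y+x)]\Big|\le Cxh^\alpha.$$
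The last sum in (5.6) is at most $Ch^\alpha\sum_{y\in S}|y|^{3-\alpha}\le Ch^\alpha$. Hence $\mathcal B_n\le Ch^{\alpha-1}$.

Choose $h_n\in\Lambda_+$ of order $n^{-1/(2\alpha-1)}$. Proposition 4.4 gives
$$\Delta_n(K_{h_n})=O_{a.s.}\big(n^{-(\alpha-1)/(2\alpha-1)}\sqrt{\log n}\big).$$
It remains to take $\alpha$ close to $\alpha_q$.

*Theorem 4(ii).* Keep the same $K$, let $h\in\Lambda_+$ be small, and put
$$R=\sqrt h,\qquad J=\min(K_h,K_h(R)),\qquad K^{(n)}=K_h-J.$$
This kernel is supported in $[-R,R]$ and satisfies the bounds of Proposition 4.4. Once $R<q^{-1}-1$, we have $G^S_{K^{(n)}}=G_{K^{(n)}}=-G_J$ on $S$.

For $\psi(u)=uJ(u)$ we have $|\psi'(u)|\le Ch^\alpha\max(|u|,R)^{-\alpha}$. If $x\le R$, then (3.1) gives
$$|G_{K^{(n)}}(x)|\le Cxh^\alpha\sum_{y\in\Lambda_+}y\max(y,R)^{-\alpha}\le Cxh^\alpha R^{1-\alpha}.$$
If $x>R$, every nonzero term of $G_{K^{(n)}}(x)$ has $|y|\le CR$ and $(1-q)R\le|y-x|\le R$. So $|G_{K^{(n)}}(x)|\le Ch^\alpha R^{2-\alpha}$, and the same bound holds.

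The last sum in (5.6) is at most $Ch^\alpha\sum_{|y|\le CR}|y|^{3-\alpha}\le Ch^\alpha R^{3-\alpha}$. Therefore
$$\mathcal B_n\le C\big(h^\alpha R^{1-\alpha}+h^{\alpha-1}R^{3-\alpha}\big)\le Ch^{(\alpha+1)/2}.$$
With $h_n\in\Lambda_+$ of order $n^{-1/(\alpha+2)}$, Proposition 4.4 gives
$$\Delta_n(K^{(n)})=O_{a.s.}\big(n^{-(\alpha+1)/(2\alpha+4)}\sqrt{\log n}\big).$$
Taking $\alpha$ close to $\alpha_q$ completes the proof. $\Box$

### 5.8. Proof of Theorem 5

Recall that $z=q^{\alpha-2}$, and put
$$U=\frac{\sum_{j\ge1}a_j-q^\alpha\sum_{j\ge0}b_j}{1-q^\alpha}.$$
This is the sum of the positive jumps of $A_\alpha$ with $m\le1$ and the negative jumps with $m\le q$.

(i) For $q<1/3$, the jumps in the multiplicative period $[1-q,(1-q)/q)$ are exactly those with $m=1$. On this period, $A_\alpha$ is nondecreasing up to $1$ and nonincreasing afterwards. Its maximum is $A_\alpha(1)=U$, which is positive for $\alpha$ near $2$. This proves (i).

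(ii) We have
$$\sum_{j\ge1}a_j\ge\frac{(1-q)(z-q)}{1-z},\qquad \sum_{j\ge0}b_j\le\frac4{1-z}.$$
For $q<1/3$, part (i) therefore gives $(1-q)(1-q^{3-\alpha_q})\le4q^2$. Hence $\alpha_q\to3$ as $q\to0$.

Now fix $\alpha\in(2,3)$. In this range
$$\mu(\alpha)=\sum_{j\ge1}a_j(1-q^j)^{-\alpha}-\sum_{j\ge0}b_j(1+q^j)^{-\alpha}.$$
Since $q^\alpha t^\alpha\le(1-q^\alpha)\sigma(t)\le t^\alpha$, formula (2.2) gives
$$(1-q^\alpha)t^{-\alpha}A_\alpha(t)\le\mu(\alpha)+\frac{4(1-q^\alpha)}{1-q^{\alpha-2}}.$$
The right side tends to $-\infty$ as $q\to1$, by Lemma 5.3. So $\alpha_q\le\alpha$ for $q$ near $1$.

(iii) At $q=1/2$, summing the geometric series gives
$$U=U_0(z):=\frac z{1-z}+\frac73-\frac6{2-z},$$
which is increasing on $[1/2,1)$. The function $A_\alpha$ is nonincreasing on $[1/2,3/4)$ and nondecreasing on $[3/4,1)$. Listing the jumps at $1$ gives
$$2^\alpha A_\alpha(1/2)=A_\alpha(1)=U_0(z)+2-\frac1z,\qquad A_\alpha(1-)=U_0(z)+\frac z2.$$
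As $U_0(3/5)=-19/42$, both quantities are negative at $z=3/5$. Hence $\alpha_{1/2}\le2+\log_2(5/3)<2.74$.

For $1/2<q<3/5$, the positive jump at $q^{-1}-1$ lies below $1$ and the negative jump at $2q$ lies above $1$. Thus
$$A_\alpha(1)=U+q^{-\alpha}a_1+2q^\alpha.$$
After subtraction of $z/(1-z)$, this expression is jointly continuous in $(q,z)\in[1/2,3/5]\times[1/2,1]$. So, as $q\downarrow1/2$, its difference from
$$F(z)=U_0(z)+2-\frac1z+\frac z2$$
tends to $0$ uniformly in $z$. The function $F$ is increasing, and $F(0.58)>0.05$. For $q$ slightly above $1/2$, it follows that $A_\alpha(1)>0$ whenever $z\ge0.58$. Therefore
$$\liminf_{q\downarrow1/2}\alpha_q\ge2+\log_2(1/0.58)>2.78.\qquad\Box$$

**Note on Proposition 4.4.** Its statement in Section 4.3 needs the additional hypothesis $\sup_Sf<\infty$, introduced in its proof. This follows from Assumption 2, so Theorems 1–5 hold as stated.
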